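\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pol}{\mathcal{P}}
\DeclareMathOperator{\vspan}{span}

\title{Sharp Stability of the Occupation Kernel Inner Product\\ for Nonlinear System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The occupation kernel method compares vector fields through a bilinear form built from the trajectories of a system $\dot x=f(x)$ in $\R^n$, $n\ge2$, that start on a compact hypersurface. Rosenfeld, Russo, Kamalapurkar, and Johnson gave a criterion for this form to be an inner product. This manuscript strengthens definiteness to stability with optimal exponents. Suppose that $f$ is smooth, that some trajectory leaves the hypersurface transversally and does not end where it starts, and that the kernel is the Gaussian or the exponential dot product kernel. Then the least eigenvalue of the Gram matrix of the monomial fields of degree at most $N$ is at least $C^{-N}/N!$. For entire fields with a given growth bound of order $\rho$, the induced norm controls the uniform norm on each ball with every H\"older exponent below $2/(2+\rho)$. Constant dynamics show that both results are optimal, up to the value of $C$. If in addition $f$ is real analytic and has a trajectory that lies on no algebraic curve, then the eigenvalue is $N^{-o(N)}$ and every exponent below $1$ is admissible, while the exponent $1$ is not. When such an $f$ is entire of finite order, the unregularized estimator of suitable degree recovers it on each ball to within $\delta^{1-o(1)}$ from the whole family of trajectories measured with uniform error $\delta$. The original criterion is also corrected, and one of its hypotheses is removed.
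\end{abstract}

\section{Introduction}

Let $\dot x=f(x)$ be a dynamical system in $\R^n$ whose trajectories can be observed, but whose dynamics are unknown. A common approach to identification expands $f$ in a library of basis functions and fits the coefficients to data \cite{brunton}. Since numerical differentiation amplifies noise, many methods integrate the equation against test functions before fitting \cite{rrkj,messenger,rock}.

The occupation kernel method of Rosenfeld, Russo, Kamalapurkar, and Johnson \cite{rrkj} takes its test functions from a reproducing kernel Hilbert space (RKHS), $H$. A trajectory $\gamma$ is represented by its occupation kernel $\Gamma_\gamma\in H$, and a vector field $p$ by its Liouville operator $A_p$. Given the trajectories $\gamma_\xi:[0,T]\to\R^n$ of $f$ that start at the points $\xi$ of a compact hypersurface $X$, identification becomes a projection with respect to the form
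\begin{equation}\label{eq:intro}
\langle p,q\rangle_{\Omega}=\int_X\langle A_p^*\Gamma_{\gamma_\xi},A_q^*\Gamma_{\gamma_\xi}\rangle_H\,d\xi ,
\end{equation}
where $\Omega$ is the union of the trajectories. The main theorem of that work \cite[Theorem 6.1]{rrkj} states that \eqref{eq:intro} is an inner product on the symbols of densely defined Liouville operators, provided that $H$ is a universal space of real analytic functions, the matrix valued kernel $\nabla_1\nabla_2K$ is universal, and $\Omega$ has nonempty interior.

Definiteness does not say how close two models are when their distance in this norm is small. The question is delicate because a Gaussian kernel smooths very strongly, and poor conditioning of the resulting Gram matrices is already reported in \cite{rrkj}. Subsequent work has treated related questions. Russo and Laiu \cite{russo} analyze weak form methods, including this one, as projections and prove convergence results for surrogate models, and Messenger and Bortz \cite{messenger} study consistency in the limit of continuum data. Uniqueness of the dynamics has been studied through sets of uniqueness \cite{shumaylov} and through a zero--one law for analytic dictionaries \cite{boulle}. Stability estimates are available for least squares with derivative data on mixing systems \cite{shumaylov}, and for the Hausdorff distance between solution sets \cite{pan}. No quantitative version of \cite[Theorem 6.1]{rrkj} appears to be available, nor any lower bound for the Gram matrices of \eqref{eq:intro} as the library grows.

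The present manuscript provides such estimates. It also shows that the severe smoothing of the kernel costs nothing in the H\"older exponent as soon as the system is analytic and one of its trajectories is not algebraic. Polynomials of degree $k$ span a space of dimension $k+1$ along a line, but a space of dimension more than $k^2/2$ along such a trajectory. Test functions of low degree, which have small norm in $H$, are then able to detect vector fields of much higher degree.

The contributions are as follows. Throughout, $n\ge 2$. In the first four items, $f$ is smooth, some trajectory is transverse to $X$ at its initial point and satisfies $\gamma_\xi(T)\ne\xi$, and the kernel is the Gaussian or the exponential dot product kernel.
\begin{itemize}
\item The least eigenvalue, $\lambda_N$, of the Gram matrix of the monomial fields of degree at most $N$ satisfies $\lambda_N\ge C^{-N}/N!$. For entire fields with a given growth bound of order $\rho$, H\"older stability holds with every exponent below $2/(2+\rho)$ (Theorem \ref{thm:smooth}). Every symbol obeys such a bound with $\rho=2$, for which the threshold is $1/2$.
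\item If $f$ is real analytic and has one trajectory that is not contained in an algebraic curve, then $\lambda_N=N^{-o(N)}$, and H\"older stability holds with every exponent below $1$ (Theorem \ref{thm:trans}). This covers the planar benchmark and the Lorenz system simulated in \cite{rrkj}.
\item Constant dynamics attain the bounds of the first item. In the second item, the exponent $1$ is never admissible, and no universal rate can replace $o(N)$ (Theorem \ref{thm:sharp}).
\item For the systems of the second item that are entire of finite order, the estimator of \cite{rrkj}, with a suitable degree and no regularization, has error $\delta^{1-o(1)}$ on each ball when all of the trajectories are measured with uniform error $\delta$ (Theorem \ref{thm:noise}).
\item For a universal space of real analytic functions whose gradients span $\R^n$ at each point, the universality of $\nabla_1\nabla_2K$ is not needed. If $f$ is a symbol, $X$ is connected, and $\Omega$ has nonempty interior, then \eqref{eq:intro} is an inner product exactly when $\gamma_\xi(T)\neq\xi$ for some $\xi$ (Theorem \ref{thm:definite}). This corrects the original statement; see Remark \ref{rem:original}.
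\end{itemize}

Section \ref{sec:problem} formulates the problem, and Section \ref{sec:prelim} collects standard facts. Section \ref{sec:liouville} determines the growth of symbols and constructs the test functions used in all of the lower bounds. Section \ref{sec:approx} treats polynomial approximation along transcendental trajectories. The main theorems are proved in Section \ref{sec:main}, applied to noisy data in Section \ref{sec:noise}, and discussed in Section \ref{sec:discussion}. An auxiliary result from pluripotential theory is proved in the appendix.

\section{Problem Formulation}\label{sec:problem}

Let $n\ge2$ and $T>0$, let $f:\R^n\to\R^n$ be of class $C^\infty$, and let $X\subset\R^n$ be a compact $C^\infty$ submanifold of dimension $n-1$, possibly with boundary, with surface measure $d\xi$. For each $\xi\in X$, the solution $\gamma_\xi$ of $\dot x=f(x)$ with $\gamma_\xi(0)=\xi$ is assumed to exist on $[0,T]$. Write $\Omega:=\bigcup_{\xi\in X}\gamma_\xi([0,T])$.

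Let $H$ be a RKHS of real analytic functions on $\R^n$ with kernel $K$. For a trajectory $\gamma$ and a continuous vector field $p$, define
\begin{equation}\label{eq:nu}
\nu_{p,\gamma}(g):=\int_0^T\nabla g(\gamma(t))\cdot p(\gamma(t))\,dt,\qquad
S_\gamma p:=\int_0^T\nabla_2K(\cdot,\gamma(t))\,p(\gamma(t))\,dt .
\end{equation}
The first expression makes sense for any $g$ that is $C^1$ near the trajectory, and it equals $\langle g,S_\gamma p\rangle_H$ when $g\in H$. Set
\[
\|p\|_\gamma:=\|S_\gamma p\|_H,\qquad
\langle p,q\rangle_\Omega:=\int_X\langle S_{\gamma_\xi}p,S_{\gamma_\xi}q\rangle_H\,d\xi,\qquad
\|p\|_\Omega^2:=\langle p,p\rangle_\Omega .
\]
This is the form \eqref{eq:intro}, extended to all continuous fields; see Section \ref{sec:liouville}. The chain rule gives
\begin{equation}\label{eq:data}
S_{\gamma_\xi}f=K(\cdot,\gamma_\xi(T))-K(\cdot,\xi),
\end{equation}
so $\|p-f\|_\Omega$ can be computed from the trajectories alone.

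Let $\Pol_N$ be the space of real polynomial vector fields of degree at most $N$, and let $|\cdot|_*$ denote the Euclidean norm of the coefficient vector of a polynomial or a polynomial field. The least eigenvalue of the Gram matrix of the monomial fields $x^\alpha e_i$, $|\alpha|\le N$, is
\[
\lambda_N:=\min\{\|p\|_\Omega^2:\ p\in\Pol_N,\ |p|_*=1\}.
\]
For $\rho,\tau>0$ and a field $p$ that extends to an entire map on $\C^n$, put
\[
\|p\|_{\rho,\tau}:=\sup_{z\in\C^n}|p(z)|e^{-\tau|z|^\rho}.
\]
Let $B_R$ be the closed ball of radius $R$ about the origin in $\C^n$.

\begin{definition}
A number $\theta\in(0,1]$ is a \emph{stability exponent for order $\rho$} if for all $\tau,R>0$ there is a $C$ such that
\begin{equation}\label{eq:holder}
\sup_{B_R}|p|\le C\,\|p\|_\Omega^{\theta}\,\|p\|_{\rho,\tau}^{1-\theta}
\qquad\text{whenever }\|p\|_{\rho,\tau}<\infty .
\end{equation}
\end{definition}

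The goal is to estimate $\lambda_N$ and to determine the stability exponents. The following condition on the data is used.

\begin{assumption}\label{ass:main}
There is a $\xi\in X$ such that $f(\xi)$ is not tangent to $X$ and $\gamma_\xi(T)\ne\xi$.
\end{assumption}

\begin{definition}
A real analytic curve in $\R^n$ is \emph{transcendental} if it is not contained in an algebraic curve or, equivalently, if two of its coordinate functions are algebraically independent. The system $\dot x=f(x)$ is \emph{transcendental} if $f$ is real analytic and at least one of its trajectories, anywhere in $\R^n$, is transcendental.
\end{definition}

In what follows, $C$ and $c$ are positive constants that may change from line to line. They may depend on the kernel, on $f$, $X$, and $T$, and on parameters that have been fixed, but not on the degrees $N$ and $k$ or on the fields being estimated.

\section{Preliminaries}\label{sec:prelim}

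\subsection{Reproducing Kernel Hilbert Spaces}

The space $H$ is \emph{universal} if it is dense in $C(Z)$ for every compact $Z\subset\R^n$. By the closed graph theorem, the inclusion of $H$ in $C^\infty(\R^n)$ is continuous. Hence $x\mapsto K(\cdot,x)$ and $x\mapsto\nabla_2K(\cdot,x)$ are locally Lipschitz with respect to the norm of $H$. In particular, $\xi\mapsto\|p\|_{\gamma_\xi}$ is continuous, and $\|p\|_\Omega\le C\sup_\Omega|p|$.

For $\mu>0$, the exponential dot product kernel is $K_E(x,y)=e^{\mu x^Ty}$ and the Gaussian kernel is $K_G(x,y)=e^{-|x-y|^2/\mu}$. Both native spaces are universal \cite[Chapter 4]{steinwart}. Put $w=1$ for $K_E$, and $w(z)=\exp(-\mu^{-1}\sum_iz_i^2)$ for $K_G$. In either case $K(x,y)=w(x)w(y)e^{\mu'x^Ty}$ for some $\mu'>0$, so the functions $wx^\alpha$ form an orthogonal basis with $\|wx^\alpha\|_H^2=\alpha!/(\mu')^{|\alpha|}$. Consequently, each $g\in H$ is entire, and
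\begin{equation}\label{eq:kernel}
|g(z)|\le\|g\|_H\,e^{C|z|^2},\qquad
\|wQ\|_H\le C^{k+1}\sqrt{k!}\,|Q|_*
\end{equation}
for $z\in\C^n$ and for real polynomials $Q$ of degree at most $k$.

\subsection{Polynomial Inequalities}

Four classical facts will be used.
\begin{enumerate}
\item[(P1)] Fix a ball $B\subset\R^n$ and $v,R>0$. For a polynomial $Q$ of degree at most $k$ and a measurable set $E\subset B$ of volume at least $v$, any two of $\sup_E|Q|$, $\sup_{B_R}|Q|$, and $|Q|_*$ differ by a factor of at most $C^{k+1}$, where $C=C(B,v,R)$. This follows from the Remez inequality of Brudnyi and Ganzburg \cite{brudnyi}, the Bernstein--Walsh inequality, and the Cauchy estimates.
\item[(P2)] If a compact set $E\subset\R^n$ satisfies a uniform interior cone condition, then $\sup_E|\nabla Q|\le Ck^2\sup_E|Q|$ for polynomials of degree at most $k$. This is the Markov inequality for convex bodies \cite{wilhelmsen}, applied to the cones.
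\item[(P3)] Fix a cube and an integer $m\ge1$. For $s\in C_c^\infty(\R^n)$ and $k\ge1$, some polynomial of degree at most $k$ approximates $s$ in the $C^1$ norm on the cube with error at most $Ck^{-m}\|s\|_{C^{m+1}}$ \cite{bagby}.
\item[(P4)] If $p_N$ is the Taylor polynomial of degree $N\ge1$ of an entire map $p$, then the Cauchy estimates give $\sup_{B_R}|p-p_N|\le C^NN^{-N/\rho}\|p\|_{\rho,\tau}$.
\end{enumerate}

\section{Liouville Operators and Occupation Kernels}\label{sec:liouville}

Following \cite{rrkj}, the Liouville operator with locally Lipschitz symbol $p$ is $A_pg=\nabla g\cdot p$, with domain $\mathcal D(A_p)=\{g\in H:\nabla g\cdot p\in H\}$, and $\F$ is the collection of those $p$ for which this domain is dense. The occupation kernel $\Gamma_\gamma\in H$ represents the functional $g\mapsto\int_0^Tg(\gamma(t))\,dt$. Since $\langle A_pg,\Gamma_\gamma\rangle_H=\nu_{p,\gamma}(g)$, it follows that $A_p^*\Gamma_\gamma=S_\gamma p$ for $p\in\F$. For $K_E$ and $K_G$, every polynomial field belongs to $\F$, because the domain contains the functions $wx^\alpha$.

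The first assertion below, and its proof by Cramer's rule, come from \cite[Theorem 4.6]{rrkj}. The second shows that \eqref{eq:holder} with $\rho=2$ applies to every symbol.

\begin{proposition}\label{prop:symbols}
If $\{\nabla g(x):g\in H\}$ spans $\R^n$ for each $x$, then every $p\in\F$ is real analytic. If $K$ is $K_E$ or $K_G$, then every $p\in\vspan\F$ is entire, and $\|p\|_{2,\tau}<\infty$ for some $\tau$.
\end{proposition}

\begin{proof}
Let $p\in\F$ and $x_0\in\R^n$. By density, there are $g_1,\ldots,g_n\in\mathcal D(A_p)$ whose gradients are independent at $x_0$. Solving the equations $\nabla g_i\cdot p=A_pg_i$ by Cramer's rule shows that $p$ is analytic near $x_0$.

For $K_E$ and $K_G$, the gradients of $w,wx_1,\ldots,wx_n$ span $\C^n$ at every complex point, so $x_0$ may be taken anywhere in $\C^n$. Cramer's rule then gives a meromorphic extension of $p$ that is holomorphic near $x_0$. The extension is unique, and hence it is entire. Each component has the form $p_j=u/v$, where $u$ and $v$ are entire, $v\not\equiv0$, and $\log|u|,\log|v|\le C(1+|z|^2)$ by \eqref{eq:kernel}. Fix $z_1$ with $v(z_1)\neq0$. By subharmonicity, the mean of $\log^-|v|$ over a ball centered at $z_1$ is at most the mean of $\log^+|v|$ minus $\log|v(z_1)|$. The mean of $\log^+|p_j|$ over the ball of radius $2R+1$ about $z_1$ is therefore $O(1+R^2)$. If $|z-z_1|=R$, this ball contains the ball of radius $R+1$ about $z$, and the submean inequality gives $\log^+|p_j(z)|\le C(1+R^2)$.
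\end{proof}

The functional $\nu_{p,\gamma}$ sees $p$ only through gradients. The next lemma shows that three gradients suffice. Let $\gamma$ be a trajectory with $e:=\gamma(T)-\gamma(0)\neq0$. Its image is an embedded arc or a periodic orbit, and $f$ does not vanish on it. For $x$ near the image, let $y(x)$ be $x$ minus the nearest point of the curve, where an arc is first prolonged slightly along the flow. On the curve, $y=0$ and $Dy$ is the orthogonal projection onto the normal space. For a smooth field $p$, define
\begin{equation}\label{eq:tests}
\begin{gathered}
a:=\frac{p\cdot f}{f\cdot f},\qquad \chi(x):=|x-\gamma(0)|^2\,|x-\gamma(T)|^2,\\
g_1:=y\cdot p,\qquad g_2:=\chi\,f\cdot\nabla a,\qquad g_3(x):=e\cdot x .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:tests}
If $p$ and its partial derivatives of order at most two are bounded by $1$ on $\gamma$, then
\[
\sup_{t\in[0,T]}|p(\gamma(t))|^8\le C\max_{i=1,2,3}|\nu_{p,\gamma}(g_i)| .
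\]
The constant depends only on $n$, $T$, a bound along $\gamma$ for $f$ and its derivatives of order at most two, and positive lower bounds for $|e|$ and for $|f|$ on $\gamma$.
\end{lemma}

\begin{proof}
Let $\eta$ be the maximum on the right. It may be assumed that $\eta\le1$. Write $p=af+p^\perp$, and regard $a$, $\chi$, and $p^\perp$ as functions of $t$ along $\gamma$. On the curve $\nabla g_1=p^\perp$, so $\int_0^T|p^\perp|^2dt\le\eta$. As $p^\perp$ is bounded and Lipschitz in $t$, this also gives $\sup_t|p^\perp|\le C\eta^{1/3}$.

Next, $g_2(\gamma(t))=\chi\dot a$ vanishes at $t=0$ and $t=T$, and $\nabla g_2$ is bounded on $\gamma$. Integration by parts yields
\[
\nu_{p,\gamma}(g_2)=\int_0^Ta\,\frac{d}{dt}(\chi\dot a)\,dt+\int_0^T\nabla g_2\cdot p^\perp dt=-\int_0^T\chi\dot a^2\,dt+O(\eta^{1/2}),
\]
and hence $\int_0^T\chi\dot a^2dt\le C\eta^{1/2}$. If $\chi\le s^2$, then $\gamma(t)$ is within $2s/|e|$ of $\gamma(0)$ or of $\gamma(T)$. The set of such times has measure at most $Cs$, since the speed is bounded below and the acceleration is bounded above. Splitting the integral accordingly,
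\[
\int_0^T|\dot a|\,dt\le Cs+Cs^{-1}\eta^{1/4}\qquad\text{for all }s>0,
\]
so $\int_0^T|\dot a|\,dt\le C\eta^{1/8}$. Finally,
\[
\nu_{p,\gamma}(g_3)=\int_0^Ta\,e\cdot\dot\gamma\,dt+\int_0^Te\cdot p^\perp dt=a(0)|e|^2+O(\eta^{1/8}).
\]
Thus $\sup_t|a|\le C\eta^{1/8}$, and the lemma follows.
\end{proof}

To apply this estimate uniformly, a regular subfamily of trajectories is selected. Periodic trajectories that are traversed more than once have to be allowed.

\begin{lemma}\label{lem:tube}
Under Assumption \ref{ass:main}, there is a closed coordinate ball $X_0\subset X$, every point of which satisfies that assumption, such that one of the following holds.
\begin{enumerate}
\item[(i)] The map $(t,\xi)\mapsto\gamma_\xi(t)$ is an embedding of $[0,T]\times X_0$.
\item[(ii)] Each $\gamma_\xi$, $\xi\in X_0$, is periodic, its least period $\ell(\xi)<T$ is a smooth function of $\xi$, and $(s,\xi)\mapsto\gamma_\xi(s\ell(\xi))$ is an embedding of $(\R/\mathbb Z)\times X_0$.
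\end{enumerate}
\end{lemma}

\begin{proof}
The interior points of $X$ that satisfy Assumption \ref{ass:main} form a nonempty open subset $X'$, and $(t,\xi)\mapsto\gamma_\xi(t)$ is an immersion on $[0,T]\times X'$. An immersion that is injective on a compact set is injective near it. Hence (i) holds if some $\gamma_\xi$, $\xi\in X'$, is injective.

Otherwise, all of these trajectories are periodic, with least periods $\ell(\xi)<T$. The function $\ell$ is lower semicontinuous, so by Baire's theorem it is continuous at some $\xi_0\in X'$. For $\xi$ near $\xi_0$, the implicit function theorem gives a unique time near $\ell(\xi_0)$ at which $\gamma_\xi$ meets $X$, and this time is smooth in $\xi$. By continuity at $\xi_0$, it equals $\ell(\xi)$. The map in (ii) is then an immersion that is injective on $(\R/\mathbb Z)\times\{\xi_0\}$.
\end{proof}

Fix such an $X_0$, and let $\Omega_0:=\bigcup_{\xi\in X_0}\gamma_\xi([0,T])$. This is a smoothly embedded cylinder or solid torus of dimension $n$, so (P1) and (P2) apply to it. The curves $\gamma_\xi$, $\xi\in X_0$, form a compact smooth family. Therefore the constant in Lemma \ref{lem:tests} is uniform in $\xi\in X_0$, and the maps $y$ are defined on neighborhoods of uniform width, with uniform bounds on their derivatives of each order.

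\section{Approximation Along Transcendental Trajectories}\label{sec:approx}

The functions \eqref{eq:tests} need not belong to $H$, and they must be approximated. By \eqref{eq:kernel}, the cost of an approximation is governed by its degree. This section shows that along a transcendental curve a very small degree is enough.

The Lelong class consists of the plurisubharmonic functions $u$ on $\C^n$ such that $u(z)-\log^+|z|$ is bounded above. The extremal function of a compact set $Z$ is
\[
V_Z(z):=\sup\{u(z):\ u\text{ is in the Lelong class and }u\le0\text{ on }Z\}.
\]
By the theorem of Siciak and Zakharyuta \cite[Theorem 5.1.7]{klimek}, the supremum is unchanged when it is restricted to the functions $k^{-1}\log|Q|$, where $k\ge1$, $\deg Q\le k$, and $|Q|\le1$ on $Z$. In particular, $V_Z$ is nonnegative and lower semicontinuous.

\begin{proposition}\label{prop:hull}
Let $Z\subset\R^n$ be a compact, embedded, real analytic arc or simple closed curve. If $Z$ is transcendental, then $V_Z=+\infty$ on $\C^n\setminus Z$.
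\end{proposition}

This statement is related to the criteria for algebraicity of Sadullaev \cite{sadullaev} and of Bos, Levenberg, Milman, and Taylor \cite{blmt}, and it is of the kind predicted by the conjecture of Harvey and Lawson on projective hulls \cite{hl,hlw}. It serves here only as a tool, and no priority is claimed for it. A complete proof is given in Appendix \ref{app:hull}. The passage from extremal functions to approximation is the classical Bernstein--Walsh--Siciak argument.

\begin{proposition}\label{prop:approx}
Let $Z$ be a transcendental curve as in Proposition \ref{prop:hull}, let $U\subset\C^n$ be an open neighborhood of $Z$, and let $d>0$. There is a $C=C(Z,U,d)$ with the following property. For every holomorphic $G$ on $U$ with $|G|\le1$, and every $k\ge0$, there is a polynomial $Q$ of degree at most $k$ such that
\[
\sup_Z\big(|G-Q|+|\nabla(G-Q)|\big)\le Ce^{-dk},\qquad |Q|_*\le C^{k+1}.
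\]
If $G$ is real on $\R^n$ near $Z$, then $Q$ may be taken to be real.
\end{proposition}

\begin{proof}
Put $b=d+3$. Choose $R$ with $Z\subset B_R$, and set $Q_j=z_j/R$ and $k_j=1$ for $j\le n$. The set $\{\max_j|z_j|\le Re^b\}\setminus U$ is compact. By Proposition \ref{prop:hull}, the list can therefore be extended to polynomials $Q_1,\ldots,Q_J$ of degrees at most $k_1,\ldots,k_J\ge1$ such that $|Q_j|\le1$ on $Z$ and
\[
\Pi:=\{z\in\C^n:|Q_j(z)|<e^{bk_j}\text{ for all }j\}\subset U .
\]
The map $(Q_1,\ldots,Q_J)$ embeds $\Pi$ as a closed submanifold of the polydisc $\{|\zeta_j|<e^{bk_j}\}$. By the Oka--Cartan theorem \cite[Chapter VII]{hormander}, every holomorphic function on this submanifold extends to the polydisc. By the open mapping theorem, $G=\tilde G(Q_1,\ldots,Q_J)$ on $\Pi$ with $|\tilde G|\le C$ on $\{|\zeta_j|\le e^{(b-1)k_j}\}$. Writing $\langle\alpha\rangle=\sum_j\alpha_jk_j$, the Taylor coefficients of $\tilde G$ satisfy $|c_\alpha|\le Ce^{-(b-1)\langle\alpha\rangle}$. Let
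\[
Q:=\sum_{\langle\alpha\rangle\le k}c_\alpha Q_1^{\alpha_1}\cdots Q_J^{\alpha_J}.
\]
On the open neighborhood $\{|Q_j|<e^{k_j}\text{ for all }j\}$ of $Z$, the term of index $\alpha$ is bounded by $Ce^{-(d+1)\langle\alpha\rangle}$. Hence $|G-Q|\le Ce^{-dk}$ and $|Q|\le C$ there. The Cauchy estimates give the bound on the gradient, and (P1) gives the bound on the coefficients. For the last assertion, take the real parts of the coefficients.
\end{proof}

\section{Definiteness and Stability of the Inner Product}\label{sec:main}

\subsection{Definiteness}

\begin{remark}\label{rem:original}
The statement of \cite[Theorem 6.1]{rrkj} needs a correction. Universality of $\nabla_1\nabla_2K$, in the sense of \cite{caponnetto}, requires gradients to be dense in $C(Z,\R^n)$ for every compact $Z$. For $n\ge2$ this never holds, since a gradient has zero circulation around a circle. If the hypothesis is instead understood to cover the Gaussian kernel, as intended in \cite{rrkj}, then the conclusion can fail. For $f(x)=(-x_2,x_1)$, $X=[1,2]\times\{0\}$, and $T=2\pi$, the set $\Omega$ is an annulus, and yet $\|f\|_\Omega=0$ by \eqref{eq:data}.
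\end{remark}

The next theorem keeps only the pointwise part of that hypothesis. It shows that the closing up of all trajectories is the only obstruction.

\begin{theorem}\label{thm:definite}
Let $H$ be a universal RKHS of real analytic functions on $\R^n$ whose gradients span $\R^n$ at each point, and let $f\in\F$. Under Assumption \ref{ass:main}, $\langle\cdot,\cdot\rangle_\Omega$ is an inner product on $\vspan\F$. If $X$ is connected and $\Omega$ has nonempty interior, then the following are equivalent:
\begin{enumerate}
\item[(a)] $\langle\cdot,\cdot\rangle_\Omega$ is an inner product on $\vspan\F$;
\item[(b)] $\gamma_\xi(T)\neq\xi$ for some $\xi\in X$;
\item[(c)] Assumption \ref{ass:main} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\overline H$ be the closure of $H$ in $C^\infty(\R^n)$, and write $L_pg=\nabla g\cdot p$. If $p\in\F$, then $p$ is analytic by Proposition \ref{prop:symbols}, so $L_p$ is continuous on $C^\infty(\R^n)$. It maps the dense subset $\mathcal D(A_p)$ of $\overline H$ into $H$, and so $L_p\overline H\subset\overline H$. By linearity, this inclusion holds for all $p\in\vspan\F$.

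Suppose that Assumption \ref{ass:main} holds and that $p\in\vspan\F$ has $\|p\|_\Omega=0$. Let $\gamma=\gamma_\xi$ with $\xi\in X_0$. Then $\nu_{p,\gamma}$ vanishes on $H$, and hence on $\overline H$. It follows that
\[
\int_0^T(L_p^jg)(\gamma(t))\,dt=0\qquad\text{for all }g\in H\text{ and }j\ge1 .
\]
Let $\psi_s$ be the flow of $p$, which is defined along $\gamma$ for $|s|\le s_0$. For $g\in H$, the function $s\mapsto\int_0^Tg(\psi_s(\gamma(t)))\,dt$ is real analytic, and all of its derivatives vanish at $0$. It is therefore constant. By universality, it is constant for every continuous $g$. Differentiating at $s=0$ shows that $\nu_{p,\gamma}(g)=0$ for every $C^1$ function $g$. Lemma \ref{lem:tests}, applied to a multiple of $p$, gives $p=0$ on $\gamma$. Thus $p$ vanishes on $\Omega_0$, and $p=0$ by analyticity. This proves the first assertion, and that (c) implies (a).

If (b) fails, then $\|f\|_\Omega=0$ by \eqref{eq:data}, while $f\neq0$ because $\Omega$ has interior. Hence (a) implies (b).

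Finally, suppose that (c) fails. By Sard's theorem, $(t,\xi)\mapsto\gamma_\xi(t)$ has a regular point, so $f$ is transverse to $X$ on a nonempty open subset of $X$. All trajectories from this subset have $T$ as a period. The time $T$ map of $f$ is then the identity on a flow box about a point of $X$. This map is real analytic on an open set containing the connected set $X$. Hence it is the identity on $X$, and (b) fails.
\end{proof}

\subsection{Stability for Smooth Systems}

For the rest of this section and in Section \ref{sec:noise}, $K$ is $K_E$ or $K_G$. The dynamics $f$ are not required to be a symbol. The essential feature of the following estimate is that the error $p-q$ is not multiplied by $\sqrt{N!}$.

\begin{proposition}\label{prop:key}
Under Assumption \ref{ass:main}, there is a $C$ such that for all $N\ge1$, all $q\in\Pol_N$, and all continuous fields $p$,
\begin{equation}\label{eq:key}
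|q|_*\le C^N\Big(\sqrt{N!}\,\|p\|_\Omega+\sup_\Omega|p-q|\Big).
\end{equation}
\end{proposition}

\begin{proof}
It suffices to treat $q\neq0$ and $N$ larger than a fixed constant. Scale $p$ and $q$ so that $M:=\max_{\Omega_0}|q|=c_0N^{-4}$. Here $c_0$ is chosen, using (P2), so that $q$ and its derivatives of order at most two are bounded by $1$ on $\Omega_0$.

Let the maximum be attained at $\gamma_{\xi^*}(t^*)$. By (P2), the map $\xi\mapsto q(\gamma_\xi(t^*))$ has Lipschitz constant at most $CN^2M$ on $X_0$. Hence $\sup_{\gamma_\xi}|q|\ge M/2$ for all $\xi$ in a set of measure at least $cN^{-2(n-1)}$. This set contains a point $\xi$ for which $\gamma:=\gamma_\xi$ satisfies $\|p\|_\gamma\le CN^{n-1}\|p\|_\Omega$. By Lemma \ref{lem:tests}, one of the functions \eqref{eq:tests} formed from $q$, say $g$, satisfies
\[
|\nu_{q,\gamma}(g)|\ge cN^{-32}.
\]

Near the curve, $g=w\sum_js_jQ_j$, where $Q_j$ runs over the constant $1$, the components of $q$, and their first partial derivatives. After a cutoff, the functions $s_j$ belong to $C_c^\infty(\R^n)$, and their derivatives of each order are bounded independently of $N$, $q$, and $\xi$. Let $k=\lceil\sqrt N\rceil$. By (P3) with $m=66$, each $s_j$ may be replaced by a polynomial of degree at most $k$, with $C^1$ error at most $CN^{-33}$ on a cube containing $\Omega$. The result is a function $\tilde g=wQ$ with
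\[
\deg Q\le N+k,\qquad\sup_{\Omega_0}|Q|\le C,\qquad\sup_\gamma|\nabla\tilde g|\le C,\qquad|\nu_{q,\gamma}(\tilde g)|\ge cN^{-32},
\]
where the last inequality holds for large $N$. By (P1) and \eqref{eq:kernel}, $\|\tilde g\|_H\le C^N\sqrt{(N+k)!}\le C^N\sqrt{N!}$. Therefore
\[
cN^{-32}\le|\nu_{p,\gamma}(\tilde g)|+|\nu_{q-p,\gamma}(\tilde g)|\le C^N\sqrt{N!}\,\|p\|_\Omega+C\sup_\Omega|p-q| .
\]
Since $|q|_*\le C^{N+1}M$ by (P1), and powers of $N$ are absorbed into $C^N$, this gives \eqref{eq:key}.
\end{proof}

\begin{theorem}\label{thm:smooth}
Let $K$ be $K_E$ or $K_G$, let $f$ be of class $C^\infty$, and suppose that Assumption \ref{ass:main} holds. Then there is a $C$ such that
\[
\lambda_N\ge\frac{C^{-N}}{N!}\qquad\text{for all }N\ge1 .
\]
Moreover, for each $\rho>0$, every $\theta\in\big(0,\frac{2}{2+\rho}\big)$ is a stability exponent for order $\rho$.
\end{theorem}

\begin{proof}
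The first assertion is \eqref{eq:key} with $p=q$. For the second, enlarge $R$ so that $\Omega\subset B_R$, normalize $\|p\|_{\rho,\tau}=1$, and put $\varepsilon=\|p\|_\Omega$. Apply \eqref{eq:key} to the Taylor polynomial $q=p_N$. Together with (P1) and (P4), this gives
\[
\sup_{B_R}|p|\le C^N\big(N^{N/2}\varepsilon+N^{-N/\rho}\big)\qquad\text{for all }N\ge1 .
\]
If $\varepsilon=0$, let $N\to\infty$. For small $\varepsilon>0$, take the largest $N$ with $N^{(1/2+1/\rho)N}\le1/\varepsilon$. As $\varepsilon\to0$, $N^{(1/2+1/\rho)N}=\varepsilon^{-1+o(1)}$ and $C^N=\varepsilon^{-o(1)}$, so the right hand side is at most $\varepsilon^{2/(2+\rho)-o(1)}$. When $\varepsilon$ is bounded away from zero, \eqref{eq:holder} follows from $\sup_{B_R}|p|\le e^{\tau R^\rho}$.
\end{proof}

\subsection{Stability for Transcendental Systems}

\begin{lemma}\label{lem:ae}
If the system is transcendental and Assumption \ref{ass:main} holds, then $\gamma_\xi$ is transcendental for almost every $\xi\in X_0$.
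\end{lemma}

\begin{proof}
Let $x_i$ and $x_j$ be algebraically independent along some trajectory. For each $k$, list the monomials in $x_i$ and $x_j$ of degree at most $k$ as $m_1,\ldots,m_L$, and put $W_k=\det\big((f\cdot\nabla)^{l-1}m_{l'}\big)_{l,l'=1}^L$. This function is real analytic on $\R^n$, and along any trajectory it is the Wronskian of the monomials. Analytic functions of one variable are linearly dependent exactly when their Wronskian vanishes identically. Thus $W_k\not\equiv0$, and every trajectory that is not transcendental lies in the null set $\bigcup_k\{W_k=0\}$. Since $(t,\xi)\mapsto\gamma_\xi(t)$ is a local diffeomorphism on $[0,T]\times X_0$, the lemma follows from Fubini's theorem.
\end{proof}

\begin{theorem}\label{thm:trans}
Let $K$ be $K_E$ or $K_G$, let the system be transcendental, and suppose that Assumption \ref{ass:main} holds. Then
\[
\lim_{N\to\infty}\frac{\log\lambda_N}{N\log N}=0 .
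\]
Moreover, for each $\rho>0$, every $\theta\in(0,1)$ is a stability exponent for order $\rho$.
\end{theorem}

\begin{proof}
Fix $R_0>1$ with $\Omega\subset B_{R_0-1}$. Call a polynomial field $p$ \emph{normalized} if $\sup_{B_{R_0}}|p|=c_1$. Here $c_1$ is chosen, using the Cauchy estimates, so that $p$ and its derivatives of order at most two are then bounded by $1$ on $B_{R_0-1/2}$. Write $|E|$ for the measure of a set $E\subset X_0$.

The map $(t,\xi)\mapsto\gamma_\xi(t)$ has bounded multiplicity on $[0,T]\times X_0$, and its Jacobian is bounded below. The trajectories from any measurable $E\subset X_0$ with $|E|\ge|X_0|/4$ therefore fill a set whose volume is bounded below. By (P1), there is a $b>0$ such that for all $N\ge1$ and all normalized $p\in\Pol_N$,
\begin{equation}\label{eq:remez}
\big|\{\xi\in X_0:\ \sup\nolimits_{\gamma_\xi}|p|<e^{-bN}\}\big|<|X_0|/4 .
\end{equation}

With $b$ fixed, let $d>0$ be arbitrary. Suppose that $\xi\in X_0$ and that $\gamma_\xi$ is transcendental. The functions $y$, $f$, $1/(f\cdot f)$, $\chi$, and $1/w$ are real analytic near this curve. Hence, for normalized $p$, the functions $g_i/w$ from \eqref{eq:tests} extend holomorphically to a neighborhood of the curve in $\C^n$, and both the neighborhood and a bound for the extensions can be chosen independently of $p$ and of its degree. By Proposition \ref{prop:approx} and \eqref{eq:kernel}, for every $k\ge 0$ there are functions $\tilde g_i\in H$ with
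\[
\sup_{\gamma_\xi}|\nabla(g_i-\tilde g_i)|\le Ce^{-dk},\qquad\|\tilde g_i\|_H\le C^{k+1}\sqrt{k!},
\]
where $C$ depends on $\xi$ and $d$. Lemma \ref{lem:tests} now provides an integer $j=j(\xi,d)$ such that
\begin{equation}\label{eq:one}
\sup_{\gamma_\xi}|p|^8\le j^{k+1}\sqrt{k!}\,\|p\|_{\gamma_\xi}+je^{-dk}
\qquad\text{for all }k\ge0\text{ and all normalized }p .
\end{equation}

For each integer $j\ge1$, let $X_j$ be the set of $\xi\in X_0$ at which \eqref{eq:one} holds. These sets are closed and increasing, and their union has full measure by Lemma \ref{lem:ae}. Fix $j$ with $|X_j|\ge|X_0|/2$. Let $p\in\Pol_N$ be normalized, and take $k=\lceil9bN/d\rceil$. For large $N$, $je^{-dk}\le\frac12e^{-8bN}$. By \eqref{eq:remez} and \eqref{eq:one},
\[
\|p\|_{\gamma_\xi}\ge\frac{e^{-8bN}}{2j^{k+1}\sqrt{k!}}
\]
on a subset of $X_j$ of measure at least $|X_0|/4$. Square this inequality and integrate. Since $|p|_*\le C^{N+1}$ and $\log k!=(9b/d)N\log N+O(N)$, it follows that
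\[
\liminf_{N\to\infty}\frac{\log\lambda_N}{N\log N}\ge-\frac{9b}{d}.
\]
As $d$ is arbitrary and $\lambda_N\le\lambda_1$, the first assertion is proved.

Consequently, for every $\kappa>0$ there is a $C$ with
\begin{equation}\label{eq:kappa}
|q|_*\le CN^{\kappa N}\|q\|_\Omega\qquad\text{for all }N\ge1\text{ and }q\in\Pol_N .
\end{equation}
Let $\|p\|_{\rho,\tau}=1$ and $\varepsilon=\|p\|_\Omega$, and apply \eqref{eq:kappa} to $q=p_N$. By (P1) and (P4),
\[
\sup_{B_R}|p|\le C^NN^{\kappa N}\big(\varepsilon+N^{-N/\rho}\big).
\]
For small $\varepsilon>0$, the largest $N$ with $N^{N/\rho}\le1/\varepsilon$ makes the right hand side at most $\varepsilon^{1-\kappa\rho-o(1)}$. Choose $\kappa<(1-\theta)/\rho$. The remaining values of $\varepsilon$ are handled as in Theorem \ref{thm:smooth}.
\end{proof}

\subsection{Optimality}

\begin{theorem}\label{thm:sharp}
Let $K$ be $K_E$ or $K_G$, and let $\rho>0$.
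\begin{enumerate}
\item[(a)] For $f=e_1$, $T=1$, and $X=\{\xi\in\R^n:\xi_1=0,\ |\xi|\le1\}$, there is a $C$ such that $\lambda_N\le C^N/N!$ for all $N\ge1$, and no $\theta\ge2/(2+\rho)$ is a stability exponent for order $\rho$.
\item[(b)] Under Assumption \ref{ass:main}, $\theta=1$ is never a stability exponent for order $\rho$.
\item[(c)] For every positive sequence $\varepsilon_N\to0$, there is a transcendental system, entire of exponential type and satisfying Assumption \ref{ass:main}, such that $\lambda_N<N^{-\varepsilon_NN}$ for infinitely many $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
With $X$ and $T$ as in (a), consider $f=e_1+\varphi'(x_1)e_2$, where $\varphi$ is entire, real on $\R$, and $\varphi(0)=0$. Then $\gamma_\xi(t)=\xi+te_1+\varphi(t)e_2$, and Assumption \ref{ass:main} holds. Let $P_N$ be the Legendre polynomial of degree $N$ on $[0,1]$, normalized by $P_N(1)=1$, and let $p=P_N(x_1)e_2$. Note that $|p|_*\ge|P_N(0)|=1$.

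Suppose that $\varphi$ is a polynomial of degree at most $D$, where $D\ge1$. If $\|g\|_H\le1$, then by \eqref{eq:kernel} the function $t\mapsto\partial_2g(\gamma_\xi(t))$ is entire and is bounded by $Ce^{C|t|^{2D}}$. Its Taylor polynomial of degree $N-1$ is orthogonal to $P_N$, and $|P_N|\le1$ on $[0,1]$. Hence (P4) gives
\begin{equation}\label{eq:legendre}
\|p\|_\Omega\le C^NN^{-N/(2D)},\qquad\lambda_N\le C^NN^{-N/D}.
\end{equation}

For (a), take $\varphi=0$ and $D=1$. The bound on $\lambda_N$ follows at once. Since $|P_N(z)|\le C^N(1+|z|)^N$, it also holds that $\|p\|_{\rho,\tau}\le C^NN^{N/\rho}$. If $\theta\ge2/(2+\rho)$, then $\|p\|_\Omega^\theta\|p\|_{\rho,\tau}^{1-\theta}\le C_1^N$, with $C_1$ independent of $R$. The leading coefficient of $P_N$ is at least $1$, so $\sup_{B_R}|p|\ge R^N$. Thus \eqref{eq:holder} fails for $R>C_1$.

For (c), let $\varphi=\sum_{j\ge1}c_jt^j$, where $0<c_j\le1/j!$ are chosen inductively. Once $c_1,\ldots,c_j$ are chosen, \eqref{eq:legendre} gives an $N_j\ge j$ such that the partial sum satisfies $\lambda_{N_j}<N_j^{-\varepsilon_{N_j}N_j}$. For fixed $N$, $\lambda_N$ depends continuously on $\varphi$ in the uniform norm on $[0,1]$. The later coefficients can therefore be taken so small that each of these strict inequalities persists in the limit. An entire function that is not a polynomial is not algebraic, so the system is transcendental.

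For (b), choose $x_0\in\Omega$ with $f(x_0)\ne0$ and $L>\operatorname{diam}\Omega$, and set $p_j(x)=(1-|x-x_0|^2/L^2)^je_1$. Each trajectory meets $x_0$ only finitely many times, so $\|p_j\|_\Omega\to0$ by dominated convergence. However, $|p_j(x_0)|=1$.
\end{proof}

\section{Parameter Identification from Noisy Trajectories}\label{sec:noise}

Suppose that the measured curves $\tilde\gamma_\xi(t)$ are measurable in $(t,\xi)$ and satisfy $|\tilde\gamma_\xi(t)-\gamma_\xi(t)|\le\delta$ for all $t$ and $\xi$. No assumption is made on their derivatives. Define $S_{\tilde\gamma_\xi}$ by \eqref{eq:nu}. The occupation kernel estimate of degree $N$ is a minimizer, $\hat f_N$, of
\[
\int_X\big\|S_{\tilde\gamma_\xi}q-K(\cdot,\tilde\gamma_\xi(T))+K(\cdot,\tilde\gamma_\xi(0))\big\|_H^2\,d\xi\qquad\text{over }q\in\Pol_N .
\]
Its coefficients solve the Gram system of \cite[Section 6]{rrkj}, integrated over $X$.

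\begin{theorem}\label{thm:noise}
Under the hypotheses of Theorem \ref{thm:trans}, suppose that $\|f\|_{\rho,\tau}<\infty$. For every $\theta\in(0,1)$ and $R>0$ there is an $N_0$ such that, if $N\ge N_0$ and $0\le\delta\le N^{-N/\rho}$, then $\hat f_N$ is unique and
\[
\sup_{B_R}|\hat f_N-f|\le N^{-\theta N/\rho}.
\]
In particular, if $N$ is the largest integer with $\delta\le N^{-N/\rho}$, then the error is at most $\delta^{1-o(1)}$ as $\delta\to0$.
\end{theorem}

\begin{proof}
Let $Sq$, $\tilde Sq$, and $\tilde b$ be the elements of $L^2(X;H)$ whose values at $\xi$ are $S_{\gamma_\xi}q$, $S_{\tilde\gamma_\xi}q$, and $K(\cdot,\tilde\gamma_\xi(T))-K(\cdot,\tilde\gamma_\xi(0))$. By the Lipschitz properties of the kernel, (P1), and \eqref{eq:data},
\[
\|(\tilde S-S)q\|\le C^N\delta\,|q|_*\quad\text{for }q\in\Pol_N,\qquad\|\tilde b-Sf\|\le C\delta .
\]
Fix $\kappa\in(0,(1-\theta)/\rho)$. Since $\delta\le N^{-N/\rho}$, \eqref{eq:kappa} shows that $|q|_*\le CN^{\kappa N}\|\tilde Sq\|$ on $\Pol_N$ for large $N$. The minimizer is therefore unique.

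The Taylor polynomial $f_N$ satisfies $|f_N|_*\le C^N$, so (P4) gives $\|\tilde Sf_N-\tilde b\|\le C^NN^{-N/\rho}$. The residual of $\hat f_N$ is no larger. Hence $|\hat f_N-f_N|_*\le C^NN^{(\kappa-1/\rho)N}$, and the estimate follows from (P1) and (P4). For the last assertion, note that $N^{-N/\rho}=\delta^{1+o(1)}$ and that $\theta<1$ is arbitrary.
\end{proof}

\section{Discussion}\label{sec:discussion}

Transcendence is often easy to verify. An irreducible algebraic curve meets a hyperplane that does not contain it in finitely many points. Hence an analytic system is transcendental whenever one of its trajectories meets a hyperplane in infinitely many distinct points without lying in it.

\begin{example}
The planar benchmark of \cite{rrkj} is $f(x)=(2x_1-x_1x_2,\ 2x_1^2-x_2)$. At the equilibrium $(1,2)$, its Jacobian has the eigenvalues $(-1\pm i\sqrt{15})/2$. Nearby trajectories spiral toward this point, so the system is transcendental.
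\end{example}

\begin{example}
For the Lorenz system with the parameters $10$, $28$, and $8/3$, each of the two nonzero equilibria has one negative eigenvalue and a pair of nonreal eigenvalues with positive real part \cite{lorenz}. Trajectories on the unstable manifold spiral toward the equilibrium in backward time, so this system is transcendental as well.
\end{example}

In both examples, Theorems \ref{thm:trans} and \ref{thm:noise} hold for every $X$ and $T$ as in Section \ref{sec:problem} that satisfy Assumption \ref{ass:main}. The hypersurface may be arbitrarily small and far from the equilibria, and $T$ may be arbitrarily short.

The lower bounds extend to other kernels by comparison. If a RKHS of continuously differentiable functions contains a Gaussian space, then the inclusion is bounded, and the seminorm that it induces on vector fields dominates a multiple of the Gaussian one. The lower bounds on $\lambda_N$ and the estimates \eqref{eq:holder} of Theorems \ref{thm:smooth} and \ref{thm:trans} then remain valid.

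The results have three limitations. They concern the full family of trajectories and exact integrals, as does \cite[Theorem 6.1]{rrkj}, and so they do not account for sampling or quadrature. The constants in Theorem \ref{thm:trans} are not explicit, and Theorem \ref{thm:sharp}(c) shows that any rate would have to depend on the system. Finally, for an individual system whose trajectories are all algebraic, Theorem \ref{thm:smooth} gives a lower bound for the best exponent, but the exact value is not determined here except in the example of Theorem \ref{thm:sharp}(a).

\section{Conclusion}

For the Gaussian and exponential dot product kernels, and under Assumption \ref{ass:main}, the occupation kernel inner product was shown to control entire vector fields of finite order in a quantitative way. For order $\rho$, the optimal H\"older threshold is $2/(2+\rho)$ over the class of all smooth systems, and it is $1$ for each transcendental system. For transcendental systems that are entire of finite order, the unregularized estimator inherits this nearly linear dependence on the measurement error.

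\appendix
\section{Extremal Functions of Transcendental Curves}\label{app:hull}

This appendix proves Proposition \ref{prop:hull}. Besides standard potential theory in the plane \cite{ransford}, it uses the fact that every pluripolar set is contained in $\{u=-\infty\}$ for some $u\not\equiv-\infty$ in the Lelong class \cite[Theorem 5.2.4]{klimek}.

\begin{definition}
An upper semicontinuous function $F$, with values in $[-\infty,\infty)$, on an open subset of $\C^m$ has \emph{property (M)} if $F+\psi$ has no finite local maximum whenever $\psi$ is a locally defined, strictly plurisubharmonic function of class $C^2$.
\end{definition}

Constants have property (M). The property is preserved by local biholomorphisms, by the addition of pluriharmonic functions, and by taking the maximum of two functions.

\begin{lemma}\label{lem:M}
For a compact set $Y\subset\C^m$, the function $-V_Y$ has property (M) on $\C^m\setminus Y$.
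\end{lemma}

\begin{proof}
Suppose that $\psi-V_Y$ has a local maximum, with value $0$, at $z_0\notin Y$. On a small closed ball of radius $r$ about $z_0$ that is disjoint from $Y$, the function $\psi_1=\psi-\varepsilon|z-z_0|^2+\varepsilon r^2/2$ is plurisubharmonic for small $\varepsilon>0$, and $\psi_1<V_Y$ on the boundary sphere. By compactness, there is a continuous $u$ in the Lelong class with $u\le0$ on $Y$ and $u>\psi_1$ on the sphere. Replacing $u$ by $\max(u,\psi_1)$ inside the ball gives a competitor for $V_Y$. Hence $V_Y(z_0)\ge\psi_1(z_0)>V_Y(z_0)$, a contradiction.
\end{proof}

The next lemma is a special case of S{\l}odkowski's theorem on sums of $q$-plurisubharmonic functions \cite{slodkowski}. It is proved here by the usual regularization from the theory of viscosity solutions.

\begin{lemma}\label{lem:sum}
If $F$ is bounded and has property (M) on an open set $O\subset\C^2$, then $\sum_{i=1}^mF(z_i,y)$ has property (M) on $\{(z_1,\ldots,z_m,y):(z_i,y)\in O\text{ for all }i\}$.
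\end{lemma}

\begin{proof}
Suppose that $\sum_iF(z_i,y)+\psi$ has a local maximum. After a small quadratic is subtracted from $\psi$, the maximum is strict on a closed ball. Let
\[
F^\varepsilon(v)=\sup_{v'\in O}\big(F(v')-|v-v'|^2/\varepsilon\big).
\]
This function is semiconvex, and it decreases to $F$ as $\varepsilon\downarrow0$. On a relatively compact open subset of $O$, and for small $\varepsilon$, the supremum is attained. At each point there, $F^\varepsilon$ is touched from below by a translate of $F$ minus a constant, so it inherits property (M).

The maxima of $\Sigma_\varepsilon:=\sum_iF^\varepsilon(z_i,y)+\psi$ over the boundary sphere decrease to that of $\sum_iF(z_i,y)+\psi$. For small $\varepsilon$, therefore, $\Sigma_\varepsilon$ has an interior local maximum, which may again be made strict. By Jensen's lemma \cite[Lemma A.3]{cil}, the nearby points at which $\Sigma_\varepsilon$ plus some linear function has a local maximum form a set of positive measure. By Alexandrov's theorem \cite[Theorem A.2]{cil}, $F^\varepsilon$ is twice differentiable almost everywhere. By Fubini's theorem, that set contains a point for which $F^\varepsilon$ is twice differentiable at every $(z_i,y)$.

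Let $L_i$ be the Levi form of $F^\varepsilon$ at $(z_i,y)$. The Hessian of $\Sigma_\varepsilon$ at the chosen point is nonpositive, and $\psi$ is strictly plurisubharmonic, so
\[
\sum_iL_i(a_i,b)<0\qquad\text{for all }(a_1,\ldots,a_m,b)\neq0 .
\]
By property (M), no $L_i$ is negative definite. Choose $(a_i,b_i)\ne0$ with $L_i(a_i,b_i)\ge0$. If some $b_i=0$, the vector whose only nonzero entry is $a_i$ violates the inequality above. Otherwise, scale so that every $b_i=1$, and the vector $(a_1,\ldots,a_m,1)$ violates it.
\end{proof}

The following argument is a weighted form of Yamaguchi's proof that the logarithm of the capacity of the fibers of a pseudoconcave set is subharmonic \cite{yamaguchi}.

\begin{lemma}\label{lem:slices}
Let $D\subset\C$ be bounded and open, and let $\Delta$ be an open disc centered at $0$. Let $F\ge0$ be upper semicontinuous on $\overline D\times\overline\Delta$, vanish on $\partial D\times\overline\Delta$, and have property (M) on $D\times\Delta$. If $\{z:F(z,y)>0\}$ is polar for almost every $y\in\Delta$, then $\{z:F(z,0)\ge1\}$ is polar.
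\end{lemma}

\begin{proof}
Put $l(z,z')=\log(|z-z'|/\operatorname{diam}D)\le0$. For a probability measure $\mathfrak m$ on $\overline D$, write $\mathcal I(\mathfrak m)=\iint l\,d\mathfrak m\,d\mathfrak m$. If the compact set $\{F(\cdot,0)\ge1\}$ is not polar, then it carries a probability measure $\mathfrak m_0$ with $\mathcal I(\mathfrak m_0)>-\infty$. Choose $\alpha>0$ with $\alpha\mathcal I(\mathfrak m_0)\ge-1/2$. For $m\ge2$, define
\[
\Phi_m(y):=\max_{z_1,\ldots,z_m\in\overline D}J_m,\qquad
J_m:=\frac1m\sum_{i}F(z_i,y)+\frac{\alpha}{m(m-1)}\sum_{i\neq j}l(z_i,z_j).
\]
Then $\Phi_m$ is finite and upper semicontinuous, and $\Phi_m\le\max F$. Integrating $J_m$ against the product measure $\mathfrak m_0^m$ gives $\Phi_m(0)\ge1/2$.

The function $\Phi_m$ is subharmonic on $\Delta$. Otherwise, there are a closed disc $\Delta'\subset\Delta$ and a harmonic polynomial $h$ such that $\Phi_m\le h$ on $\partial\Delta'$, while $\Phi_m>h$ at an interior point. For small $\varepsilon>0$, the function
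\[
J_m-h(y)+\varepsilon\Big(|y|^2+\sum_i|z_i|^2\Big)
\]
then attains its maximum over $\overline D^m\times\Delta'$ at a point where $y$ is interior to $\Delta'$ and the $z_i$ are distinct. Freeze those $z_i$ that lie on $\partial D$; for them, $F(z_i,\cdot)\equiv0$. The logarithmic terms are pluriharmonic near the point. In the remaining variables, the local maximum contradicts Lemma \ref{lem:sum}, or the maximum principle in $y$ if every $z_i$ is frozen.

Next, fix $y$ such that $\{F(\cdot,y)>0\}$ is polar. Pass to a subsequence along which $\Phi_m(y)$ tends to its upper limit and the empirical measures of maximizing configurations converge weakly to some $\mathfrak m$. Replacing $l$ by the continuous function $\max(l,-A)$, passing to the limit, and then letting $A\to\infty$ gives
\[
\limsup_{m\to\infty}\Phi_m(y)\le\int F(z,y)\,d\mathfrak m(z)+\alpha\mathcal I(\mathfrak m).
\]
Either $\mathcal I(\mathfrak m)=-\infty$, or $\mathfrak m$ vanishes on polar sets and the first term is zero. In both cases the upper limit is at most $0$. This holds for almost every $y$, so the submean inequality and Fatou's lemma give $\limsup_m\Phi_m(0)\le0$, a contradiction.
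\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hull}]
Write $Z=\sigma(I)$, where $I$ is $[-1,1]$ or the unit circle, and $\sigma$ is a holomorphic embedding of a neighborhood of $I$ into $\C^n$. For $s>0$, let $I_s$ be $\{\cos\zeta:|\operatorname{Im}\zeta|<s\}$ or $\{e^{i\zeta}:|\operatorname{Im}\zeta|<s\}$, respectively.

\emph{Step 1: reduction to a plane curve.} Choose a smooth embedding of $Z$ in $\R^2$ with nonconstant first coordinate. Approximating it in $C^1$ gives a real polynomial map $\pi=(\pi_1,\pi_2)$ on $\R^n$ such that $\beta:=\pi\circ\sigma$ embeds $I$ and $\beta_1$ is not constant. Since $Z$ is transcendental, some coordinate $\sigma_i$ is transcendental over $\C(\beta_1)$. Then $\beta_2+c\sigma_i$ is algebraic over $\C(\beta_1)$ for at most one $c$. After a small real multiple of $x_i$ is added to $\pi_2$, it may thus be assumed that $\beta_1$ and $\beta_2$ are algebraically independent.

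Fix $s_0$ so small that $\beta$ is holomorphic and injective on $I_{s_0}$ and $\beta_1'\neq0$ on $I_{s_0}\setminus I$. Put $Y=\beta(I)$. Composition of polynomials with $\pi$ gives
\begin{equation}\label{eq:project}
V_Z\ge(\deg\pi)^{-1}\,V_Y\circ\pi .
\end{equation}

\emph{Step 2: large harmonic functions.} Fix $0<s'<s<s_0$, and let $D=I_s\setminus\overline{I_{s'}}$. This step uses the dimension count of Bishop, as in \cite{hlw}. For $k\ge1$, the real polynomials of degree at most $k$ in two variables form a space of dimension $(k+1)(k+2)/2$, and composition with $\beta$ is injective on it. Hence it contains a $Q$ such that $q=Q\circ\beta$ vanishes to order at least $k^2/2$ at $1\in I$, and $\max_I|q|=1$. Comparison with the Green's function of $I_{s/2}$ with pole at $1$ gives $\sup_{I_{s/2}}\log|q|\ge ck^2$.

The function $v_k=k^{-1}\log^+|q|$ is nonnegative and subharmonic, and $v_k\le V_Y\circ\beta$. By the Poisson representation, its integral over $\partial I_s$ with respect to arc length is at least $ck$. When $I$ is the circle, $|q(1/\bar z)|=|q(z)|$, so this bound holds on each of the two components of $\partial I_s$. Let $h_k$ be the harmonic function on $D$ with boundary values $v_k$ on $\partial I_s$ and $0$ on $\partial I_{s'}$. The Poisson kernel of each component of $D$ is positive, so $h_k\to\infty$ at every point of $D$.

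\emph{Step 3: contours on which $V_Z$ is infinite.} The map $\Theta(z,y)=(\beta_1(z),\beta_2(z)+y)$ is locally biholomorphic on $(I_{s_0}\setminus I)\times\C$. For fixed $k$, define
\[
F(z,y):=\max\{h_k(z)-V_Y(\Theta(z,y))-1,\ 0\}.
\]
On $\partial D$, $h_k\le V_Y\circ\beta$, and $\beta(\overline D)$ is disjoint from $Y$. By semicontinuity and compactness, there is a disc $\Delta$ centered at $0$ such that $F=0$ on $\partial D\times\overline\Delta$ and $\Theta(\overline D\times\overline\Delta)$ is disjoint from $Y$. By Lemma \ref{lem:M}, $F$ has property (M) on $D\times\Delta$.

The set $Y$ is pluripolar, so some $u\not\equiv-\infty$ in the Lelong class equals $-\infty$ on $Y$. Then $u+A\le V_Y$ for every constant $A$, and hence $u=-\infty$ wherever $V_Y<\infty$. The plurisubharmonic function $u\circ\Theta$ on $I_{s_0}\times\C$ is not identically $-\infty$, so it is locally integrable. For almost every $y$, its slice is therefore a subharmonic function that equals $-\infty$ only on a polar set. Thus $\{F(\cdot,y)>0\}$ is polar for almost every $y$.

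By Lemma \ref{lem:slices}, $V_Y\circ\beta>h_k-2$ on $D$ outside a polar set. Letting $k\to\infty$ and using \eqref{eq:project} shows that $V_Z\circ\sigma=\infty$ on $D$ outside a polar set. A polar set has zero length, so it misses $\partial I_{s''}$ for almost every $s''\in(s',s)$. Consequently, there are arbitrarily small $s>0$ such that $V_Z=\infty$ on $\sigma(\partial I_s)$.

\emph{Step 4: passage to all of $\C^n\setminus Z$.} Complexifying the nearest point projection onto the curve gives a bounded neighborhood $W$ of $Z$ in $\C^n$ and a holomorphic map $r:W\to I_{s_0}$ such that $r\circ\sigma$ is the identity near $I$. The holomorphic map $y(z):=z-\sigma(r(z))$ vanishes on $Z$. Let $\Lambda(z)=\frac12\log(1+|z|^2)-C_0$, where $C_0$ is chosen so that $\Lambda\le0$ on $W$.

Fix $z_0\notin Z$ and $d>0$. By Step 3, there is an $s$ such that $\sigma(\overline{I_s})\subset W\setminus\{z_0\}$ and $V_Z=\infty$ on $\sigma(\partial I_s)$. By compactness, there is a continuous $u$ in the Lelong class with $u\le0$ on $Z$ and $u>d$ on $\sigma(\partial I_s)$. For small $\delta>0$, the tube
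\[
G:=\{z\in W:\ r(z)\in I_s,\ |y(z)|<\delta\}
\]
contains $Z$, is relatively compact in $W\setminus\{z_0\}$, and has $u>d$ at those boundary points where $r\in\partial I_s$. At all other boundary points, $|y|=\delta$.

Let $\vartheta:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$, and equal to $0$ on $[\delta/2,\infty)$. The function $\omega=\vartheta(|y|)\log(|y|/\delta)$ is nonpositive. It is plurisubharmonic where $|y|$ is small and smooth elsewhere. As $\Lambda$ is strictly plurisubharmonic, $\Lambda+\varepsilon\omega$ is plurisubharmonic on $G$ for small $\varepsilon>0$. Define
\[
\tilde u:=\begin{cases}\max(u,\ d+\Lambda+\varepsilon\omega)&\text{on }G,\\ \max(u,\ d+\Lambda)&\text{on }\C^n\setminus G.\end{cases}
\]
The two expressions agree near each point of $\partial G$, since there either $\omega=0$, or $u>d$ and both equal $u$. Hence $\tilde u$ belongs to the Lelong class. On $Z$, $\omega=-\infty$, so $\tilde u=u\le0$. It follows that $V_Z(z_0)\ge d+\Lambda(z_0)$, and $d$ was arbitrary.
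\end{proof}

\end{document}
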